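# Signal Strength and Concave Penalized Regression under the Compatibility Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lasso predicts well under the compatibility condition. Under the stronger restricted eigenvalue condition, Feng and Zhang showed that sorted concave penalties do better when signals are strong. They attain the oracle rate $\sigma^2s/n$ once the $s$ nonzero coefficients exceed a constant multiple of the penalty levels, which are built around $\lambda=\sigma\sqrt{(2/n)\log(ep/s)}$. We determine how much of this gain survives under compatibility alone, for Gaussian noise of known level and worst-case designs.

If compatibility holds for all supports of size $s$, nothing is lost statistically: an exhaustive search attains the same prediction rate at signal strength of order $\lambda$. The concave estimators need much more. For $p\ge s^3$, the local solutions connected to the origin and the iterates of the local convex approximation may gain nothing over the Lasso until the signals reach order $s\lambda$, whatever the concavity. For $s\ge 2\log(ep/s)$, the global solution of the sorted MCP, with suitable fixed tuning and cone constants, needs signals of exact order $\lambda\sqrt{\log(ep/s)}$. This is also the minimax threshold when compatibility holds only at the true support. Finally, assuming hardness of negative-spike sparse PCA with a nonnegative spike direction, no polynomial-time estimator improves on the Lasso rate at signal strength $s^\alpha\lambda$ for any $\alpha<1/2$.

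## 1 Introduction

This paper asks whether the restricted eigenvalue (RE) condition in the theory of concave penalized least squares estimation (PLSE) can be weakened to the compatibility condition, which suffices for the Lasso. We answer separately for unrestricted estimators, for local and global solutions of concave PLSE, and for polynomial-time estimators.

We work with the model
$$y=X\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),\tag{1.1}$$
where $\sigma$ is known and the columns of $X\in\mathbb R^{n\times p}$ satisfy $\|x_j\|_2^2=n$. The loss is $L(b)=\|X(b-\beta^*)\|_2^2/n$. Put
$$\ell_t=\sqrt{2\log(ep/t)},\qquad \ell=\ell_s,\qquad \lambda=\sigma\ell/\sqrt n .$$
Signal strength is measured by the number $a$ in
$$\Theta(s,a)=\{\beta:\ \|\beta\|_0=s,\ \ |\beta_j|\ge a\lambda\text{ whenever }\beta_j\ne0\}.$$

The Lasso has prediction error of order $\sigma^2(s/n)\log p$ under the RE condition [4], and van de Geer and Bühlmann [14] showed that compatibility is enough. Bellec [2] proved that compatibility is also necessary for the Lasso and that its bias persists for large signals. Concave penalties such as the minimax concave penalty (MCP) [15] are designed to remove this bias. For sorted concave penalties, Feng and Zhang [9] obtained the prediction rate
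$$(\sigma^2/n)\{s+s_1\log(p/s)\},\tag{1.2}$$
where $s_1$ is the number of small nonzero coefficients. They need an RE condition but no upper sparse eigenvalue bound. Ndaoud [12] located the transition from $s\lambda^2$ to the oracle rate $\sigma^2s/n$ at $a=1$ for orthogonal designs. Iterative thresholding methods attain the oracle rate under restricted isometry conditions [13, 17].

All of these results on signal strength bound $\|Xu\|_2$ from below by $\|u\|_2$, whereas compatibility gives only an $\ell_1$ bound. Existing lower bounds do not show whether the difference matters. The constructions for local minima of separable penalties [19] and for polynomial-time estimators [8, 11, 18] use ill-conditioned designs on which the Lasso rate itself is lost. The designs in our lower bounds have compatibility coefficient as close to one as desired.

The table gives the order of the smallest $a$ at which the oracle rate holds in the worst case. Uniform compatibility means compatibility for every support of size $s$.

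| Estimators | Compatibility | Threshold for $a$ | Main restrictions | Theorem |
|---|---|---|---|---|
| unrestricted | uniform | $1$ | | 1 |
| unrestricted | true support only | $\ell$ | $s\ge\ell^2$ | 2 |
| local solutions connected to $0$ | uniform | $s$ | $p\ge s^3$, best choice of penalty | 3 |
| global solution of the sorted MCP | uniform | $\ell$ | $s\ge\ell^2$, large tuning and cone constants | 4 |
| polynomial time | uniform | above $s^\alpha$ for all $\alpha<1/2$ | Conjecture 1 | 5 |

Thus the rate (1.2) extends to uniform compatibility, but the estimators of [9] do not attain it there. If Conjecture 1 holds, neither does any efficient estimator. The RE condition is then needed in (1.2) for computational reasons only. We leave open whether polynomial time suffices for $a$ between $s^{1/2}$ and $s$.

Section 2 describes the design conditions and penalties. Section 3 gives minimax error bounds, Section 4 studies concave PLSE, and Section 5 treats polynomial-time estimators. Proofs are in the Appendix.

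**Notation.** We write $\mathcal S=\operatorname{supp}(\beta^*)$ and $\overline\Sigma=X^TX/n$. The $j$-th largest absolute entry of $v$ is $v_j^\#$. The vector $v_T$ agrees with $v$ on $T$ and vanishes elsewhere, $1_T$ is the indicator vector of $T$, and $P_T$ is the projection onto the span of $\{x_j:j\in T\}$. Results of [9] are numbered as in its first arXiv version.

## 2 Design conditions and penalty functions

### 2.1 Compatibility coefficients

For $S\subseteq\{1,\dots,p\}$ and $\xi>0$, define
$$\mathrm{RE}_1(S;\xi)=\inf\left\{\frac{(|S|\,u^T\overline\Sigma u)^{1/2}}{\|u_S\|_1}:\ u\ne0,\ \|u_{S^c}\|_1\le\xi\|u_S\|_1\right\},\qquad \mathrm{RE}_1(s;\xi)=\min_{|S|=s}\mathrm{RE}_1(S;\xi).$$
The RE coefficient $\mathrm{RE}_2(S;\xi)$ is the infimum of $(u^T\overline\Sigma u)^{1/2}/\|u\|_2$ over the same cone.

The uniform condition $\mathrm{RE}_1(s;\xi)\ge\phi$ is weaker than the condition used for (1.2). With cone constant $1+\xi$, the cone in Section 4 of [9] contains every $u$ with $\|u\|_1\le(1+\xi)\sqrt s\|u\|_2$. It therefore contains the cones above for all $S$ of size $s$.

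By taking $S$ to index the $t$ largest entries of $u$, we see that $\mathrm{RE}_1(t;2)\ge\phi$ implies
$$u^T\overline\Sigma u\ge\phi^2\|u\|_1^2/(9t)\qquad\text{whenever }\|u\|_0\le3t.\tag{2.1}$$

### 2.2 Sorted concave penalties

Let $\rho(t;\mu)=\int_0^{|t|}\dot\rho(x;\mu)\,dx$, where $\dot\rho(0+;\mu)=\mu$ and $\dot\rho(x;\mu)$ is nondecreasing in $\mu$. The family has concavity at most $\kappa$ if $\rho(t;\mu)+\kappa t^2/2$ is convex in $t$. The MCP has $\dot\rho(x;\mu)=(\mu-\kappa x)_+$. For levels $\lambda_1\ge\dots\ge\lambda_p$, the penalized loss is
$$\|y-Xb\|_2^2/(2n)+\rho_\#(b),\qquad \rho_\#(b)=\sum_j\rho(b_j^\#;\lambda_j).\tag{2.2}$$
Constant levels give the separable penalties. The proof of Proposition 2 in [9] shows that
$$\rho_\#(b)=\max_\pi\sum_j\rho(b_j;\lambda_{\pi(j)}),\tag{2.3}$$
where $\pi$ runs over permutations. In particular, $\rho_\#(b)+\kappa\|b\|_2^2/2$ is convex.

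A *local solution* is a vector $b$ for which $X^T(y-Xb)/n$ is a subgradient of $\rho_\#$ at $b$. Given a class of penalties, take the union of their local solutions. As in [9], the part of this union connected to the origin is called the *sparse branch*. It contains the output of every continuous path-following method started at zero, even if the penalty changes along the path.

A step of the *local convex approximation* (LCA) of [9] is
$$b^{new}=\arg\min_b\Big\{\|y-Xb\|_2^2/(2n)+\rho_\#(b)+\sum_j\big[\rho_-(b_j)-b_j\dot\rho_-(b_j^{old})\big]\Big\}.\tag{2.4}$$
Here $\rho_-$ is even, convex and continuously differentiable, $\rho_-(0)=0$, and each $\rho(\cdot;\lambda_j)+\rho_-$ is convex. The Lasso and the Slope are steps of this form with $\rho_-=0$.

### 2.3 A design with one weak direction

In all lower bounds we fix $\phi\in(0,1)$ and put $\eta=1-\phi^2$. Suppose that a matrix $\Sigma$ satisfies $u^T\Sigma u\ge\nu\|u_G\|_2^2+\|u_{G^c}\|_2^2$ for all $u$. If $|S|=s$ and $|S\cap G|\le\eta\nu s$, the Cauchy–Schwarz inequality gives
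$$\|u_S\|_1^2\le(1+\eta)\,s\,u^T\Sigma u\qquad\text{for all }u.\tag{2.5}$$
Since $1/(1+\eta)>\phi^2$, compatibility tolerates an eigenvalue $\nu$ on a block of $\eta\nu s$ variables.

For $0<\nu<1$, $m=\lfloor\eta\nu s\rfloor\ge2$ and $n\ge p$, let $X(\nu)$ be a design with the following Gram matrix. The variables in $G=\{1,\dots,m\}$ have common correlation $-(1-\nu)/(m-1)$, and all other pairs of columns are orthogonal. Then $1_G$ is an eigenvector with eigenvalue $\nu$, and the other eigenvalues lie in $[1,2]$. By (2.5), $X(\nu)$ satisfies $\mathrm{RE}_1(s;\xi)\ge\phi$ for every $\xi$.

## 3 Minimax error bounds

### 3.1 Uniform compatibility

The ill-conditioned variables of $X(\nu)$ are so few that fitting all of them costs only $O(\sigma^2s/n)$. The next lemma gives a similar property for every design with uniform compatibility, relative to any given support.

**Lemma 1.** *Suppose $\mathrm{RE}_1(t;2)\ge\phi>0$ and $|S|\le t$. There is a set $B\supseteq S$ with $|B|\le2t$ such that*
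$$u^T\overline\Sigma u\ge\frac{\phi^2\|u_M\|_1^2}{9|M|}\tag{3.1}$$
*whenever $M\cap B=\emptyset$, $1\le|M|\le t$ and $\operatorname{supp}(u)\subseteq B\cup M$.*

The gain over (2.1) is that $|M|$ replaces $t$ in the denominator. The proof adapts the exhaustion argument that Bourgain and Tzafriri [6] used to pass from $\ell_1$ to $\ell_2$ lower estimates.

By (3.1), large false coefficients outside $B$ already produce a large prediction error. So only small coefficients need a logarithmic penalty. Define
$$w_t(b)=\#\{j:\ 0<|b_j|<90\,\sigma\ell_t/(\phi\sqrt n)\}.$$
Let $(\hat t,\hat\beta)$ minimize
$$\|y-Xb\|_2^2+112\,\sigma^2\{t+w_t(b)\ell_t^2\}\tag{3.2}$$
over pairs $(t,b)$ with $\mathrm{RE}_1(t;2)\ge\phi$ and $\|b\|_0\le t$. A minimizer exists because $w_t$ is lower semicontinuous and (2.1) holds.

**Theorem 1.** *Suppose $\|\beta^*\|_0\le s$ and $\mathrm{RE}_1(s;2)\ge\phi>0$. Let $s_1=\#\{j:0<|\beta_j^*|<90\lambda/\phi\}$. Then the estimator (3.2) satisfies*
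$$\mathbb E L(\hat\beta)\le1000\,(\sigma^2/n)(s+s_1\ell^2).$$

This is the rate (1.2). The estimator uses $\phi$ and $\sigma$, but not $s$ or $s_1$. Its error bound does not depend on $\phi$, and we have not optimized the numerical constants. The order $\lambda$ of the threshold cannot be lowered, even for orthogonal designs [12].

### 3.2 Compatibility at the true support

The analysis of the Lasso needs compatibility only at $\mathcal S$. Under this weaker condition, (1.2) fails for every estimator. Let
$$\Theta_X=\{\beta\in\Theta(s,a):\ \mathrm{RE}_1(\operatorname{supp}(\beta);\xi)\ge\phi\}.$$

**Theorem 2.** *Let $\phi\in(0,1)$, $\xi\ge1$, $a\ge1$, $s\ge\ell^2$ and $2s\le p\le n$. Then, with constants depending only on $\phi$,*
$$\sup_X\ \inf_{\hat\beta}\ \sup_{\beta^*\in\Theta_X}\mathbb EL(\hat\beta)\ \asymp\ \frac{\sigma^2s}{n}\Big(1+\frac{\ell^2}{a^2}\Big).\tag{3.3}$$
*The upper bound holds for all $n$, $p$ and $s$.*

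The sharp transition of the orthogonal case is replaced by a decay of order $a^{-2}$. The oracle rate now requires coefficients of order $\sigma\log(ep/s)/\sqrt n$.

## 4 Error bounds for concave PLSE

We return to uniform compatibility, where Theorem 1 is the benchmark.

### 4.1 Local solutions and LCA

Let $\mathcal P(\kappa_*)$ be the class of penalties in Subsection 2.2 with concavity at most $\kappa_*$ and
$$\lambda_j\ge\sigma\ell_j/\sqrt n\qquad\text{for all }j\ge3s.\tag{4.1}$$
This covers the sorted levels in Theorem 6 of [9] and every constant level of at least $\sigma\sqrt{(2/n)\log(p/s)}$.

**Theorem 3.** *Let $\phi\in(0,1)$, $s^3\le p\le n$ and $1\le a\le\eta s/20$. There are a design with $\mathrm{RE}_1(s;\xi)\ge\phi$ for all $\xi$, and a vector $\beta^*\in\Theta(s,a)$, such that with probability at least $1-s^{-1/4}$,*
$$L(b)\ge\eta s\lambda^2/200$$
*simultaneously for all $\kappa_*<\infty$ and all of the following $b$:*

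*(i) the members of the sparse branch of $\mathcal P(\kappa_*)$;*

*(ii) the iterates of (2.4) started at $0$, with penalties from $\mathcal P(\kappa_*)$ that may change at each step;*

*(iii) all local solutions for $\mathcal P(\kappa_*)$, if $\kappa_*\le\mathrm{RE}_2^2(\mathcal S;\xi)$.*

Because one event serves for all penalties, the result includes data-driven tuning within the class.

The range of $a$ is sharp up to a constant. To see this, note that $\mathrm{RE}_1(\mathcal S;2)\ge\phi$ implies $\mathrm{RE}_2^2(\mathcal S;2)\ge\phi^2/(9s)$. Take the MCP with $\kappa=\phi^2/(10s)$ and constant level $\lambda_0=3\sigma\sqrt{(2/n)\log p}$. The oracle least squares estimator is within $O_P(s\sigma/(\phi\sqrt n))$ of $\beta^*$ in $\ell_1$. For $p\ge s^3$ and $a\ge Cs/\phi^2$ with a large $C$, its nonzero entries therefore exceed $\lambda_0/\kappa$ with probability tending to one as $p\to\infty$. Theorem 2 of [9] then identifies the MCP solution on the sparse branch considered there with this oracle estimator. Hence the factor $s$ lost in converting compatibility to RE cannot be recovered by a finer analysis or another sorted penalty.

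### 4.2 The global solution

Zhang and Zhang [16] studied global solutions for separable concave penalties, with oracle properties under $\ell_2$ regularity conditions. Under compatibility, the global solution of the sorted MCP does benefit from signal strength, but more slowly than (3.2).

**Theorem 4.** *Let $\hat\beta$ be a global minimizer of (2.2) for the sorted MCP with $0<\kappa\le1$ and $\lambda_j=A\sigma\ell_j/\sqrt n$, where $A\ge12$. Let $\phi\in(0,1)$ and $a\ge1$.*

*(i) There is a constant $C=C(A,\kappa)$ such that, if $\mathrm{RE}_1(s;\xi)\ge\phi$ for some $\xi\ge C\max(1,\ell/a)$, then*
$$\sup_{\beta^*\in\Theta(s,a)}\mathbb EL(\hat\beta)\le C\,\frac{\sigma^2s}{n}\Big(1+\frac{\ell^2}{\phi^2a^2}\Big).$$

*(ii) If $s\ge\ell^2$ and $2s\le p\le n$, there is a design with $\mathrm{RE}_1(s;\xi)\ge\phi$ for all $\xi$ on which*
$$\sup_{\beta^*\in\Theta(s,a)}\mathbb EL(\hat\beta)\ge c(\phi)\,\frac{\sigma^2s}{n}\Big(1+\frac{\ell^2}{a^2}\Big),\qquad c(\phi)>0.$$

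Consider the design of Theorem 3 with $\ell\le a\le\eta s/20$. The global solution has the oracle rate there, while the whole sparse branch has error of order at least $s\lambda^2$.

## 5 Polynomial-time estimators

### 5.1 Negative-spike sparse PCA

The weak direction of $X(\nu)$ can be read off the Gram matrix. To treat general algorithms, we hide it in a random design. Algorithms may be randomized, and real arithmetic and Gaussian sampling have unit cost.

Let $d=m^3$, let $G$ be a uniformly random $m$-subset of $\{1,\dots,d\}$, and let $v=1_G/\sqrt m$. Consider testing, from $N$ independent observations,
$$H_0:\ N(0,I_d)\qquad\text{against}\qquad H_1:\ N\big(0,\ I_d-(1-1/m)vv^T\big).\tag{5.1}$$

**Conjecture 1.** *For each fixed $\gamma\in(1,2)$ and $N=\lfloor m^\gamma\rfloor$, no polynomial-time test for (5.1) has both error probabilities tending to zero as $m\to\infty$.*

Buhai, Ding and Tiegel [8] and Kelner et al. [11] base their lower bounds for sparse regression on this problem with random signs in $v$. We take the signs to be known, and we do not claim that our version follows from theirs. It is supported by the same type of evidence.

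**Proposition 1.** *Let $\Lambda_D$ be the projection, in $L^2(H_0)$, of the likelihood ratio of (5.1) onto polynomials of degree at most $D$. If $N\ge m$ and $D=o(m^2/N)$, then $\mathbb E_{H_0}\Lambda_D^2\to1$.*

### 5.2 The lower bound

**Theorem 5.** *Assume Conjecture 1. Fix $\phi\in(0,1)$, $\xi\ge2$ and $\alpha\in[0,1/2)$, and let $c=(\eta\phi/200)^2$. There is a sequence $(n,p,s)$ with $s\to\infty$, $n=\lceil s\log^2s\rceil$ and $s^3\le p\le s^8$ along which no polynomial-time estimator, even one given $s$ and $\sigma$, satisfies*
$$\inf\ \mathbb P\{L(\hat\beta)\le cs\lambda^2\}\to1.\tag{5.2}$$
*The infimum is over $\sigma\in(0,1]$, designs with $\mathrm{RE}_1(s;\xi)\ge\phi$, and $\beta^*\in\Theta(s,s^\alpha)$.*

In these dimensions the Lasso has error at most a constant times $s\lambda^2/\phi^2$ with probability tending to one [14]. Under Conjecture 1 it is therefore rate optimal among efficient estimators, even when the signals exceed $\lambda$ by a power of $s$. For $\alpha>0$, the estimator (3.2) is better by a factor of order $\log p$.

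Using a regression algorithm to solve sparse PCA is due to Bresler, Park and Persu [7], and the use of a negative spike is due to [8, 11]. Those reductions build the response from coordinates of the spiked sample. With a negative spike, its correlations with the relevant variables are of order $1/m$, far below $n^{-1/2}$. Under compatibility, a hidden signal of size $s\lambda^2$ requires correlations of order $\sqrt{(\log p)/n}$. We create them by correlating the response with all input columns and concealing these columns among many independent ones.

## A Appendix

We prove Lemma 1, an additional lemma on the noise, Theorems 1–4, Proposition 1 and Theorem 5, in that order.

Except in the proof of Theorem 5, we replace $(X,y,\beta^*)$ by $(X/\sqrt n,\ y/\sigma,\ \sqrt n\beta^*/\sigma)$. The columns then have unit norm, the noise is standard normal and $\lambda=\ell$. We write $h=\hat\beta-\beta^*$ and $\|\cdot\|=\|\cdot\|_2$, so that the loss is $(\sigma^2/n)\|Xh\|^2$. We use the elementary bounds
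$$\ell_t^2\ge2,\qquad \sum_{j\le t}(\ell_j^2-\ell_t^2)\le2t,\qquad \ell_{t\vee j}^2\le2\ell_{t+j}^2\quad(t+j\le p).\tag{A.1}$$

**Proof of Lemma 1.** Start with $B_0=S$. If (3.1) fails for $B_{i-1}$, choose a violating pair $(M_i,u^{(i)})$, scaled so that
$$\|u^{(i)}_{M_i}\|_1=|M_i|,\qquad \|Xu^{(i)}\|^2<\phi^2|M_i|/9,$$
and set $B_i=B_{i-1}\cup M_i$. It suffices to show that the process stops while $\sum_i|M_i|<t$.

Otherwise, let $k$ be the first index with $m=\sum_{i\le k}|M_i|\ge t$. Then $m<2t$. Put $u=\sum_{i\le k}r_iu^{(i)}$ with independent random signs $r_i$. This vector is supported on $B_k$, and $|B_k|\le3t$. For $j\in M_i$, Jensen's inequality gives $\mathbb E|u_j|\ge|u_j^{(i)}|$. The $M_i$ are disjoint, so $\mathbb E\|u\|_1\ge m$. By (2.1),
$$\phi^2m/9>\sum_{i\le k}\|Xu^{(i)}\|^2=\mathbb E\|Xu\|^2\ge\phi^2m^2/(9t)\ge\phi^2m/9,$$
a contradiction. $\square$

The next lemma combines the union bound of model selection [5] with the concentration argument for sorted norms in [3].

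**Lemma 2.** *Let $B_t$, $t\in\mathcal K\subseteq\{1,\dots,p\}$, be deterministic sets with $|B_t|\le2t$. There is a random variable $Z\ge0$ with $\mathbb EZ\le32$ such that, for all $t\in\mathcal K$, all $M$ and all $u$, with $T=B_t\cup M$,*
$$\varepsilon^TXu\le W\|Xu\|+2\sum_j\ell_j(u_{T^c})_j^\#,\qquad W^2=28\{t+|M|\ell^2_{t\vee|M|}\}+Z.$$

**Proof.** Fix $T$ and let
$$K_T=\{e:\ (X^T(I-P_T)e)_j^\#\le2\ell_j\text{ for all }j\}.$$
The entries of $g=X^T(I-P_T)\varepsilon$ are centered normal with variance at most one, so $\mathbb E\sum_je^{g_j^2/4}\le\sqrt2p$. By Markov's inequality, with probability at least $1/2$ we have $(g_j^\#)^2\le4\log(2\sqrt2p/j)\le4\ell_j^2$ for all $j$. Thus $\mathbb P(\varepsilon\in K_T)\ge1/2$.

Put $W_T=\|P_T\varepsilon\|+\operatorname{dist}(\varepsilon,K_T)$. Gaussian concentration and isoperimetry give
$$\mathbb P(W_T>|T|^{1/2}+2x)\le2e^{-x^2/2}.$$
If $e$ is a nearest point of $K_T$ to $\varepsilon$, then
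$$\varepsilon^TXu=\varepsilon^TP_TXu+(\varepsilon-e)^T(I-P_T)Xu+e^T(I-P_T)Xu_{T^c}.$$
This gives the stated inequality with $W_T$ in place of $W$.

For $|M|=m$ and $z\ge0$, take $x^2=2\{\log\binom pm+m+t+z\}$. The failure probabilities, summed over all $(t,M)$, total at most $2e^{-z}$. Since $2\log\binom pm\le m\ell_{t\vee m}^2+t$, outside the failure event
$$W_T^2\le2|T|+8x^2\le28(t+m\ell_{t\vee m}^2)+16z.$$
Let $Z$ be the maximum over $(t,M)$ of $\{W_T^2-28(t+m\ell_{t\vee m}^2)\}_+$. Then $\mathbb P(Z>16z)\le2e^{-z}$, so $\mathbb EZ\le32$. $\square$

**Proof of Theorem 1.** For each $t\ge s$ with $\mathrm{RE}_1(t;2)\ge\phi$, let $B_t$ be the set given by Lemma 1 for $\mathcal S$. Apply Lemma 2 to these sets. Put
$$t=s\vee\hat t,\qquad M=\operatorname{supp}(\hat\beta)\setminus B_t,\qquad \hat w=w_{\hat t}(\hat\beta).$$
Then $|M|\le t$ and $h$ is supported on $B_t\cup M$. Hence $2\varepsilon^TXh\le\|Xh\|^2/2+2W^2$. Comparing (3.2) at $(\hat t,\hat\beta)$ and at $(s,\beta^*)$ gives
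$$\tfrac12\|Xh\|^2\le56(t+|M|\ell_t^2)+2Z+112(s+s_1\ell^2)-112(\hat t+\hat w\ell_{\hat t}^2).\tag{A.2}$$

If $|M|\le2\hat w$, then $|M|\ell_t^2\le2\hat w\ell_{\hat t}^2$. Otherwise, at least half of the entries of $h_M=\hat\beta_M$ have size at least $90\ell_t/\phi$, and (3.1) gives $\|Xh\|^2\ge225|M|\ell_t^2$. In both cases,
$$56|M|\ell_t^2\le112\,\hat w\ell_{\hat t}^2+\|Xh\|^2/4.$$
Substituting this and $t\le s+\hat t$ in (A.2) yields
$$\|Xh\|^2\le672s+448s_1\ell^2+8Z.$$
Taking expectations completes the proof. $\square$

**Proof of Theorem 2.** *Upper bound.* Let $\hat\beta$ be the least squares estimator over $\Theta_X$. Write $\hat S$ for its support and $m=|\hat S\setminus\mathcal S|=|\mathcal S\setminus\hat S|$. Then $\|h\|_1\ge2ma\ell$. One of $\mathcal S$ and $\hat S$ carries at least half of $\|h\|_1$, and $h$ lies in the cone of that set. Hence $\|Xh\|\ge\phi ma\ell/\sqrt s$.

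Lemma 2 with $B_s=\mathcal S$ and the inequality $\|Xh\|^2\le2\varepsilon^TXh$ give
$$\|Xh\|^2\le112(s+m\ell^2)+4Z\le112s+4Z+112\sqrt s\,\ell\|Xh\|/(\phi a).$$
It follows that $\|Xh\|^2\le224s+8Z+112^2s\ell^2/(\phi a)^2$.

*Lower bound.* Suppose the columns indexed by a set $S$ of size $s$ are linearly independent. The minimax value of $\mathbb E\|Xh\|^2$ over $\beta^*\in[a\ell,\infty)^S$ equals $s$, because this set contains balls of every radius. This gives the first term in (3.3).

Put $\nu=1/(64a^2)$ and $k=\lfloor\eta\nu s\rfloor$. If $k=0$, then $s\ell^2/a^2\le64\ell^2/\eta\le64s/\eta$ and we are done.

Otherwise, form $k$ groups of $q=\lfloor p/(2k)\rfloor$ columns each. Columns in the same group have correlation $1-\nu$, and all other pairs are orthogonal. Let $\beta^*$ equal $a\ell$ on $s-k$ fixed ungrouped variables and on one variable from each group, chosen independently and uniformly. By (2.5), with $G$ the union of the groups, $\beta^*\in\Theta_X$.

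Within a group, two choices give mean vectors at squared distance $2\nu a^2\ell^2=\ell^2/32$, and hence Kullback–Leibler divergence $\ell^2/64$. Also $q\ge16p/s$, so $q\ge32$ and $\log q\ge\ell^2/2$. By Fano's inequality, any rule misidentifies the chosen variable with probability at least $1/2$. The Bayes risk within the span of the group is therefore at least $\ell^2/256$. These spans are orthogonal, so the total is at least $k\ell^2/256$. Finally, $k\ge\eta s/(128a^2)$. $\square$

**Proof of Theorem 3.** Take $X=X(\nu)$ with $\nu=1/(10a)$, so that $m=\lfloor\eta\nu s\rfloor\ge2$. Let $\beta^*=a\ell1_{\mathcal S}$, where $\mathcal S\supseteq G$ and $|\mathcal S|=s$. Every $b$ with $b_G=0$ satisfies
$$\|X(b-\beta^*)\|^2\ge\nu ma^2\ell^2\ge\eta s\ell^2/200.$$
We show that all vectors in (i)–(iii) vanish on $G$.

*The event.* Let $g=X^Ty$. For $j\in G$ we have $g_j\sim N(\ell/10,1)$. The assumptions give $s\ge20$ and $\ell^2\ge2+4\log s$, so $\ell_{3s}>0.9\ell$. Hence
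$$\mathbb P\Big(\max_{j\in G}|g_j|\ge\ell_{3s}\Big)\le se^{-0.32\ell^2}\le e^{-0.64}s^{-0.28}.$$
The $g_i$ with $i\notin\mathcal S$ are independent standard normal variables. The number $N_j$ of them with $|g_i|\ge\ell_j$ is binomial with mean at most $j/(e\sqrt\pi)\le0.21j$. Thus
$$\mathbb P(N_j>j/2)\le e^{0.21j}2^{-j/2}\le e^{-j/8}.$$
The sum over $j\ge3s$ is at most $9e^{-3s/8}$. The two failure probabilities total at most $s^{-1/4}$.

Outside the failure events, for each $j\ge3s$ at most $s+j/2<j$ entries of $g$ reach $\ell_j$ in absolute value. Put $T=\{i:|g_i|\ge\ell_{3s}\}$ and $k=|T|$. Then $T\cap G=\emptyset$ and
$$\delta=\min_{j>k}\,(\ell_{j\vee3s}-g_j^\#)>0.$$
For every $v$ supported on $T^c$ and all levels satisfying (4.1), it follows that
$$g^Tv\le\sum_j\lambda_{k+j}v_j^\#-\delta\|v\|_1.\tag{A.3}$$
Write $b=b_T+v$ with $v=b_{T^c}$. Then $Xb_T$ and $Xv$ are orthogonal, and (2.3) gives
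$$\rho_\#(b)\ge\rho_\#(b_T)+\sum_j\rho(v_j^\#;\lambda_{k+j}).\tag{A.4}$$

*Local solutions.* If $b$ is a local solution, the convexity of $\rho_\#+\kappa_*\|\cdot\|^2/2$ gives
$$g^Tv-\|Xv\|^2=v^TX^T(y-Xb)\ge\rho_\#(b)-\rho_\#(b_T)-\kappa_*\|v\|^2/2.$$
Combining this with (A.3), (A.4) and $\rho(t;\mu)\ge\mu|t|-\kappa_*t^2/2$, we obtain
$$\|Xv\|^2+\delta\|v\|_1\le\kappa_*\|v\|^2.$$
Every local solution therefore lies in one of the disjoint closed sets $\{b_{T^c}=0\}$ and $\{\kappa_*\|b_{T^c}\|\ge\delta\}$. The sparse branch lies in the first, which proves (i). Since $\mathrm{RE}_2^2(\mathcal S;\xi)=\nu$ is the smallest eigenvalue of $X^TX$, the same inequality proves (iii).

*LCA.* Suppose $b^{old}$ is supported on $T$. We have $\dot\rho_-(0)=0$ and, by convexity, $\rho(t;\lambda_j)+\rho_-(t)\ge\lambda_j|t|$. By (A.3) and (A.4), the objective in (2.4) is larger at $b$ than at $b_T$ by at least $\|Xv\|^2/2+\delta\|v\|_1$. So $b^{new}$ is also supported on $T$, and (ii) follows by induction. $\square$

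**Proof of Theorem 4.** (i) The constants $C_1$ and $C_2$ below depend only on $A$ and $\kappa$. Let $u_j=(h_{\mathcal S^c})_j^\#$. Let $r$ be the largest index with $u_r\ge A\ell_{s+r}$, with $r=0$ if there is none. Define
$$m=\#\{j\in\mathcal S:|\hat\beta_j|<A\ell/\kappa\},\qquad V=r\ell_{s+r}^2,\qquad U=\sum_{r<j\le p-s}\ell_{s+j}u_j.$$

*The penalty.* For $x\ge0$ the MCP satisfies
$$\rho(x;\mu)=\frac{\mu^2-(\mu-\kappa x)_+^2}{2\kappa}\ge\frac{\mu\min(x,\mu)}2.$$
In (2.3) for $\hat\beta$, assign the first $s-m$ levels to the large entries in $\mathcal S$, and level $\lambda_{s+j}$ to $u_j$. Using (A.1),
$$\begin{aligned}\rho_\#(\beta^*)-\rho_\#(\hat\beta)&\le\frac{A^2}{2\kappa}\Big\{\sum_{j\le s-m}(\ell_j-\ell)^2+\sum_{s-m<j\le s}\ell_j^2\Big\}-\frac{A^2V+AU}2\\&\le\frac{A^2}{2\kappa}(2s+m\ell^2)-\frac{A^2V+AU}2.\end{aligned}$$

*The noise.* Put $t=s+r$. As $u_{r+j}\le A\ell_t$ for $j\ge1$, (A.1) gives
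$$\sum_j\ell_ju_{r+j}\le\sum_j\ell_{t\vee j}u_{r+j}+A\ell_t\sum_{j\le t}(\ell_j-\ell_t)\le\sqrt2U+At.$$
Apply Lemma 2 with $B_s=\mathcal S$ and with $M$ the locations of $u_1,\dots,u_r$. Since $W^2\le28s+56V+Z$ and $2r\le V$,
$$\varepsilon^TXh\le\|Xh\|^2/4+(28+2A)s+(56+A)V+2\sqrt2U+Z.$$
Global optimality gives $\|Xh\|^2/2\le\varepsilon^TXh+\rho_\#(\beta^*)-\rho_\#(\hat\beta)$. For $A\ge12$ we have $A^2/2>56+A$ and $A/2>2\sqrt2$. Hence
$$Q:=\|Xh\|^2+U+V\le C_1(s+m\ell^2+Z).\tag{A.5}$$

*The count $m$.* If $a<2A/\kappa$ or $Z>s\ell^2$, then $m\le s$ already bounds $Q$ by a constant times $s+s\ell^2/a^2+Z$. Assume that neither holds.

Then $V\le3C_1s\ell^2$. Since $\ell^2\le\ell_{s+r}^2\{1+\log(1+r/s)\}$, this gives $r\le C_2s$. Let $S'$ index the $s$ largest entries of $h$. The entries beyond the $s+r$ largest have $\ell_1$ norm at most $U$, so
$$\|h_{(S')^c}\|_1\le C_2\|h_{S'}\|_1+U.$$
For $\xi\ge2C_2$, either $h$ lies in the cone of $S'$ or $\|h_{S'}\|_1\le2U/\xi$. Each of the $m$ small entries in $\mathcal S$ has $|h_j|\ge a\ell/2$. Therefore
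$$ma\ell/2\le\|h_{S'}\|_1\le\sqrt{sQ}/\phi+2Q/\xi.$$
If also $\xi\ge8C_1\ell/a$, then (A.5) becomes
$$Q/2\le C_1(s+Z)+2C_1\ell\sqrt{sQ}/(\phi a).$$
Solving for $Q$ and taking expectations proves (i).

(ii) The term $s$ is obtained as in Theorem 2. Put $\nu=1/(4a^2)$ and $m=\lfloor\eta\nu s\rfloor$. If $m<2$, then $s\ell^2/a^2\le8s/\eta$ and an orthogonal design suffices. Otherwise take $X=X(\nu)$ and $\beta^*=a\ell1_{\mathcal S}$ with $\mathcal S\supseteq G$.

We have $\mathbb E\|P_Gy\|^2=m\ell^2/4+m\le3m\ell^2/4$. So with probability at least $1/2$, setting $\hat\beta_G$ to zero increases $\|y-X\hat\beta\|^2/2$ by at most $\|P_Gy\|^2/2\le3m\ell^2/4$.

With $N_b(x)=\#\{j:|b_j|>x\}$, the penalty can be written as
$$\rho_\#(b)=\int_0^\infty\sum_{j\le N_b(x)}(A\ell_j-\kappa x)_+\,dx.$$
Suppose that $N_{\hat\beta}(\ell/4)\le2s$ and that at least $m/2$ entries of $\hat\beta_G$ exceed $\ell/2$ in size. Integrating over $[\ell/4,\ell/2]$ shows that setting $\hat\beta_G$ to zero lowers the penalty by at least
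$$(\ell/4)(m/2)(12\ell/\sqrt2-\ell/2)>0.9\,m\ell^2.$$
On the event above, this contradicts optimality.

Hence one of two things happens on that event. Either $s$ entries outside $\mathcal S$ exceed $\ell/4$ in size, and $\|Xh\|^2\ge s\ell^2/16$. Or at least $m/2$ entries in $G$ have $|h_j|\ge a\ell/2$, and $\|Xh\|^2\ge\nu\|h_G\|^2\ge m\ell^2/32$. As $m\ge\eta s/(8a^2)$, the claim follows. $\square$

**Proof of Proposition 1.** Let $H$ be the overlap of two independent copies of $G$. The formula for the spiked Wishart model in [1] reads
$$\mathbb E_{H_0}\Lambda_D^2=\sum_{0\le t\le D/2}\binom{N/2+t-1}{t}(1-1/m)^{2t}\,\mathbb E(H/m)^{2t}.$$
The $k$-th factorial moment of $H$ is at most $(m^2/d)^k\le1$, so $\mathbb EH^{2t}\le(2t)^{2t}$. For large $m$ we have $D\le N$, and the binomial coefficient is at most $(eN/t)^t$. The terms with $t\ge1$ thus total at most $\sum_{t\ge1}(2eND/m^2)^t=o(1)$. $\square$

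**Proof of Theorem 5.** We use the original scale of (1.1). Fix $\gamma$ with $1/(1-\alpha)<\gamma<2$, and for large $m$ set
$$s=\lceil m^\gamma\rceil,\quad n=\lceil s\log^2s\rceil,\quad q=m^8,\quad p=q+s-m,\quad \nu=\frac m{\eta s},\quad \delta^2=\log m.$$
Then $n\le m^{\gamma'}$ for some $\gamma'<2$. Also $1/m<\nu=o(s^{-\alpha})$ and $\delta\ge\ell/4$. Suppose that an estimator satisfies (5.2). We construct a test for (5.1) from $n-1$ observations.

*Step 1: padding.* Replace each observation $x$ by $\sqrt\omega\,x+\sqrt{1-\omega}\,x'$, where $x'$ is independent standard normal and $\omega=(1-\nu)/(1-1/m)$. This preserves $H_0$ and changes the covariance under $H_1$ to $I-(1-\nu)vv^T$.

Place the $d$ columns of the data in uniformly random positions $J\subset\{1,\dots,q\}$, and fill the other columns with independent standard normal entries. From now on, $G$ and $v$ refer to the new positions, with $G=\emptyset$ under $H_0$. Add a first row $\zeta\sim N(\delta1_J,I_q)$ to obtain an $n\times q$ matrix $Y$.

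Given $G$, the set $J\setminus G$ is uniform and independent of the last $n-1$ rows. Let $H$ be the overlap of two independent copies of $J\setminus G$. Its $k$-th factorial moment is at most $\{d^2/(q-m)\}^k$. The $\chi^2$ divergence of the conditional law of $\zeta$ from $N(\delta1_G,I_q)$ is therefore
$$\mathbb Ee^{\delta^2H}-1\le\exp\{d^2e^{\delta^2}/(q-m)\}-1=o(1).$$
At a cost of $o(1)$ in total variation, we may assume that, given $G$, the row $\zeta$ is $N(\delta1_G,I_q)$ and independent of the other rows.

*Step 2: the response.* Draw $y_0\sim N(0,I_n)$. Choose an orthogonal matrix $O$, depending only on $y_0$, with first column $y_0/\|y_0\|$, and put $X_1=OY$. Under $H_0$, the entries of $X_1$ are independent standard normal.

Under $H_1$ and given $G$, the matrix $X_1(I-vv^T)$ has independent $N(0,I-vv^T)$ rows and is independent of $(y_0,X_1v)$. Given $y_0$, the vector $X_1v$ has a $N(\delta\sqrt m,1)$ component along $y_0$ and independent $N(0,\nu)$ components in the orthogonal directions.

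Compare this with the model
$$X_1v=\tau y_0+\sqrt\nu\,z,\qquad z\sim N(0,I_n),\qquad \sqrt n\,\tau\sim N(\delta\sqrt m,1-\nu),\tag{A.6}$$
where $y_0$, $z$ and $\tau$ are independent. Only the component along $y_0$ differs. In (A.6) its conditional law is $N(R\delta\sqrt m,\ R^2(1-\nu)+\nu)$, where $R=\|y_0\|/\sqrt n=1+O_P(n^{-1/2})$. Since $\delta\sqrt{m/n}\to0$, the total variation distance is $o(1)$. We may thus assume (A.6).

Given $(G,\tau)$, the rows of $X_1$ are now independent $N(0,I-(1-\nu')vv^T)$ with $\nu'=\nu+\tau^2$. Gaussian conditioning gives
$$y_0=(\tau/\nu')X_1v+\varepsilon,\qquad \varepsilon\sim N(0,\sigma_0^2I_n),\qquad \sigma_0^2=\nu/\nu',$$
with $\varepsilon$ independent of $X_1$. Moreover $\tau=(1+o_P(1))\delta\sqrt{m/n}$, so $\tau^2/\nu=O_P(s\delta^2/n)=o_P(1)$. Hence $\nu'/\nu$ and $\sigma_0$ tend to one in probability.

*Step 3: the regression problem.* Append $s-m$ independent standard normal columns to $X_1$ to form $\tilde X$. Denote its row covariance, given $(G,\tau)$, by $\Sigma$. Rescale the columns to norm $\sqrt n$ to obtain $X$. Since $\log p=o(n)$, the scaling factors are uniformly $1+o_P(1)$.

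Let $\beta^0$ be the indicator vector of the appended columns and put $y=y_0+X\beta^0$. Under $H_1$,
$$y=X\beta^*+\varepsilon,\qquad \beta^*=\beta^0+\beta^1,\qquad \operatorname{supp}(\beta^1)=G,$$
and the nonzero entries of $\beta^1$ are uniformly $(1+o_P(1))\delta/(\nu\sqrt n)$. For any $\sigma\le1$ and $\lambda=\sigma\ell/\sqrt n$, with probability tending to one,
$$\min_{j\in G}\beta_j^1\ge\lambda/(5\nu)\ge s^\alpha\lambda.\tag{A.7}$$
Also $s^\alpha\lambda\le1$ for large $m$. So $\beta^*\in\Theta(s,s^\alpha)$.

We next verify compatibility under $H_1$. With probability tending to one, $\nu\le\nu'\le1$, and then $\Sigma$ satisfies (2.5) for every $S$ of size $s$. Every $u$ in a cone with constant $2\xi$ thus obeys
$$\|u\|_1\le(1+2\xi)\sqrt{2s}\,\|\Sigma^{1/2}u\|.$$
Let $K$ be the set of unit vectors $\Sigma^{1/2}u$ with $u$ obeying this inequality. As $\Sigma_{jj}\le1$, its Gaussian width satisfies
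$$w(K)\le(1+2\xi)\sqrt{4s\log(2p)}=o(\sqrt n).$$
Gordon's inequality [10] states that a standard normal $n\times p$ matrix $\Gamma$ satisfies $\inf_{x\in K}\|\Gamma x\|\ge\sqrt{n-1}-w(K)-t$ with probability at least $1-e^{-t^2/2}$. Hence $\|\tilde Xu\|\ge(1-o_P(1))\sqrt n\|\Sigma^{1/2}u\|$ uniformly over these cones. The column rescaling maps each cone with constant $\xi$ into the one with constant $2\xi$. Since $1/(1+\eta)>\phi^2$, we obtain $\mathrm{RE}_1(s;\xi)\ge\phi$ with probability tending to one.

*Step 4: the test.* For each $\sigma\in\{1/n,2/n,\dots,1\}$, run the estimator on $(X,y,s,\sigma)$ and solve the convex program
$$\min\|u\|_1\quad\text{subject to}\quad\|X(u+\beta^0-\hat\beta)\|^2/n\le cs\lambda^2.$$
An additive error of $\sqrt c\,s\lambda$ in the objective is allowed, so this takes polynomial time. Let $\hat G$ index the $m$ largest absolute entries of the solution $u$. Reject $H_0$ if $\|\tilde X1_{\hat G}\|^2\le nm/2$ for at least one $\sigma$.

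As $m\log p=o(n)$, chi-square concentration and a union bound give
$$\|\tilde X1_F\|^2/n=(1+o_P(1))\,1_F^T\Sigma1_F\qquad\text{uniformly over }|F|=m.\tag{A.8}$$
Under $H_0$ we have $\Sigma=I$. The rejection probability then tends to zero, whatever the estimator returns.

Under $H_1$, consider the grid value $\sigma$ nearest to $\sigma_0$. With probability tending to one, the conditional law of $\varepsilon$ is within $O(n^{-1/2})$ of $N(0,\sigma^2I_n)$ in total variation. Conditionally on $(G,\tau,X)$, Step 3 and (5.2) show that $\beta^1$ is feasible for the convex program with probability tending to one.

On that event, $f=u-\beta^1$ satisfies
$$\|Xf\|^2/n\le4cs\lambda^2,\qquad \|f_{\mathcal S^c}\|_1\le\|f_{\mathcal S}\|_1+\sqrt c\,s\lambda.$$
Either $\|f_{\mathcal S}\|_1\le\sqrt c\,s\lambda$, or $f$ lies in the cone of $\mathcal S$ with constant $2$. In both cases $\|f_{\mathcal S}\|_1\le2\sqrt c\,s\lambda/\phi$, so $\|f\|_1\le5\sqrt c\,s\lambda/\phi$.

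Match each $i\in G\setminus\hat G$ with a distinct $j\in\hat G\setminus G$. Since $|u_j|\ge|u_i|$, we have $|f_i|+|f_j|\ge\beta_i^1$. By (A.7),
$$|G\setminus\hat G|\le25\sqrt c\,\nu s/\phi=m/8.$$
Therefore $1_{\hat G}^T\Sigma1_{\hat G}\le m\{1-(1-\nu')(7/8)^2\}\le m/4$ with probability tending to one, and the test rejects by (A.8). Both error probabilities tend to zero, contradicting Conjecture 1. $\square$
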